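# The Price of Local Optimality after Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy is lost when a mechanism that is optimal under local differential privacy (LDP) is used for unbiased mean estimation in the single-message shuffle model. Takagi and Liew found a loss of $\pi/2$ on the sphere in the high privacy limit. We show that no domain has a larger loss in that limit, but that the loss can be polynomial outside it. For $n$ users, $\delta=n^{-2}$ and $\tilde\Omega(n^{-1/2})\le\varepsilon\le1$, the worst-case loss in mean squared error over finite domains of dimension at most $n$ is
$$\tilde\Theta\big(\min\{\varepsilon\sqrt n,\ \varepsilon^{-1/2}\}\big),$$
which peaks at $\tilde\Theta(n^{1/6})$. The lower bound covers every mechanism that is within a fixed constant factor of LDP-optimal at some local privacy level, even with exact privacy accounting. The upper bound converts an arbitrary unbiased single-message protocol into a pure LDP protocol to which generic amplification applies.

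## 1 Introduction

In the shuffle model of differential privacy (DP), users randomize their data and an anonymous channel hides who sent which report [2, 3, 4]. The usual way to build a single-message protocol has two steps. One takes the best $\varepsilon_0$-LDP mechanism for the task, and then raises $\varepsilon_0$ as far as the shuffled $(\varepsilon,\delta)$ guarantee permits.

Takagi and Liew [1] showed that this recipe is not exactly optimal. PrivUnit, the optimal unbiased LDP mechanism on the sphere [5], loses a factor $\pi/2$ after shuffling when the privacy level and the dimension are high. We ask how far this separation can be pushed. If the loss were always a constant, designing for the shuffler would only be a matter of fine tuning.

We determine the worst-case loss up to logarithmic factors, and it is polynomial. Pure LDP bounds the maximum of a likelihood ratio. Shuffling bounds its second moment by about $\varepsilon^2n$, but allows its maximum to reach about $\varepsilon n$. A shuffled protocol can therefore let a few users send very informative reports while the others serve a different part of the task.

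This alone does not prove a separation, because an LDP mechanism with large $\varepsilon_0$ can behave in the same way. We construct a domain on which doing so is never close to LDP-optimal, whatever $\varepsilon_0$ is.

### 1.1 Related Work and Contributions

**Upper bounds.** Feldman, McMillan and Talwar [6] proved that every $\varepsilon_0$-LDP mechanism is $(\varepsilon,\delta)$-DP after shuffling for $e^{\varepsilon_0}$ up to order $\varepsilon^2n/\log(1/\delta)$. They also obtained a frequency estimator that is nearly optimal locally and centrally at once. Our lower bound shows that some tasks admit no mechanism that is nearly optimal both locally and after shuffling.

**Lower bounds.** Single-message lower bounds are known for scalar and vector summation [4, 7]. Cheu et al. [3] showed that a single-message randomizer must be $(\varepsilon+\log n,\delta)$-LDP. That level is too large to be amplified back to $(\varepsilon,\delta)$.

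**Design for the shuffler.** Apart from [1], the closest work is that of Shvets [8, 9]. For frequency estimation under a small pairwise chi-square budget, he shows that it is optimal to let a random subset of users send aggressive reports. Our shuffled mechanism uses this thinning idea. We know of no earlier unbounded separation for optimally chosen LDP mechanisms, and of no matching bound valid across domains.

**Contributions.**

- We construct domains on which every nearly LDP-optimal mechanism loses a factor $\tilde\Omega(\min\{\varepsilon\sqrt n,\varepsilon^{-1/2}\})$ after shuffling.
- We prove a matching upper bound. In particular, the usual recipe loses only logarithmic factors when $\varepsilon$ is constant.
- In terms of the shuffle index $\chi$ used in [1], the worst-case loss is at most $\frac\pi2(1+1/\chi)^2$, and it is $\tilde\Omega(1/\chi)$ as $\chi\to0$.
- For a weighted histogram, generic amplification loses a polynomial factor even if biased estimators are allowed.

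## 2 Preliminaries

### 2.1 Notations

The domain $\mathcal X\subset\mathbb R^d$ has at least two points and is finite unless stated otherwise. Norms are Euclidean, and $|\nu|$ is the total mass of a measure $\nu$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and a tilde hides logarithmic factors.

### 2.2 Single-message Shuffling

A local randomizer $\mathcal R$ maps $x\in\mathcal X$ to a message in $\mathcal Y$ with law $\mathcal R_x$. Each of $n$ users applies it independently, and the analyzer receives the messages in uniformly random order. An estimator $h:\mathcal Y\to\mathbb R^d$ is unbiased if $\int h\,d\mathcal R_x=x$ for all $x$. Its variance is $\sup_x\int\|h-x\|^2d\mathcal R_x$, and $\mathsf{Err}_1(\mathcal R)$ is the infimum of this over unbiased $h$.

Averaging loses nothing, as shown for the sphere and the ball in [5, 1].

**Lemma 2.1.** *The infimum of the worst-case mean squared error (MSE) over all unbiased analyzers for $\frac1n\sum_ix_i$ is $\mathsf{Err}_1(\mathcal R)/n$.*

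See Appendix A.1 for the proof.

### 2.3 Differential Privacy

The randomizer is $\varepsilon_0$-LDP if $\mathcal R_x\le e^{\varepsilon_0}\mathcal R_{x'}$ for all $x,x'$. It is *shuffle-private* if the shuffled messages are $(\varepsilon,\delta)$-DP under replacement of one input. We write
$$\Lambda=\log(1/\delta),\qquad M=\frac{\varepsilon^2n}{\Lambda},\qquad t=\min\{M,\ 1/\varepsilon\}.$$
Throughout we assume $n\ge100$, $0<\varepsilon\le1$, $0<\delta\le n^{-2}$ and $M\ge72$. In particular, $\varepsilon\ge n^{-1/2}$.

### 2.4 Shuffle Index

A blanket is a nonzero measure $\beta$ with $\beta\le\mathcal R_x$ for all $x$. With $\mathcal R_\perp=\beta/|\beta|$, the shuffle indices of [1, 10] are given by
$$\chi_{\rm lo}^{-2}=\sup_x\int\frac{(\mathcal R_x-\mathcal R_\perp)^2}{\beta},\qquad \chi_{\rm up}^{-2}=\sup_{x,a}\int\frac{(\mathcal R_x-\mathcal R_\perp)^2}{\mathcal R_a}.$$
In the $\chi$-high privacy regime of [1], $\chi_{\rm lo}>\chi$ is sufficient for privacy and $\chi_{\rm up}\ge\chi$ is necessary.

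## 3 Worst-Case Loss of LDP-Optimal Mechanisms

We first state the results. We then reduce shuffle privacy to constraints on likelihood ratios.

### 3.1 Main Result

**Problem formulation.** Let $\mathsf{Err}^\star_{\rm DP}$ be the infimum of $\mathsf{Err}_1$ over shuffle-private randomizers. Let $\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)$ be its infimum over $\varepsilon_0$-LDP randomizers.

**Definition 3.1.** For $\kappa\ge1$, a randomizer $\mathcal R$ is *$\kappa$-locally optimal* if, for some $\varepsilon_0\in(0,\infty)$, it is $\varepsilon_0$-LDP and $\mathsf{Err}_1(\mathcal R)\le\kappa\,\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)$.

**Theorem 3.2 (Price of local optimality).** *There is an absolute constant $C$ such that the following hold.*

*(a) For every $\kappa\ge1$ and integer $J\ge2$, there is a finite domain of dimension at most $n$ on which every shuffle-private, $\kappa$-locally optimal $\mathcal R$ satisfies*
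$$\mathsf{Err}_1(\mathcal R)\ \ge\ \frac{t^{1/2-2^{-J}}}{(C\kappa)^{2J+2}\Lambda^3}\ \mathsf{Err}^\star_{\rm DP}.$$

*(b) Let $e^{\varepsilon_0}=M/36$. Every $\varepsilon_0$-LDP randomizer is shuffle-private, and on every finite domain of dimension at most $n$,*
$$\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)\ \le\ C\Lambda^{10}\sqrt t\ \mathsf{Err}^\star_{\rm DP}.$$

The proofs are in Appendices A.6 and A.7.

For fixed $\kappa>1$, take $J=\lceil\log_2\log_2n\rceil$. The worst-case loss of the best $\kappa$-locally optimal mechanism is then $\sqrt t$ up to powers of $\Lambda$, which is the rate in the abstract.

Alternatively, take $J=3$, $\varepsilon=n^{-1/3}$, $\delta=n^{-2}$ and $\kappa=n^{1/73}$. For large $n$, this gives a domain on which no shuffle-private randomizer is within a factor $n^{1/73}$ of optimal in both models.

The next result concerns the formulation of [1].

**Theorem 3.3 (Loss at a given shuffle index).**

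*(a) Let $\mathcal X$ be bounded, possibly infinite, and let $e^{\varepsilon_0}=(1+1/\chi)^2$. Every $\varepsilon_0$-LDP randomizer, with its largest blanket, has $\chi_{\rm lo}\ge\chi$. Every $\mathcal R'$ with $\chi_{\rm up}(\mathcal R')\ge\chi$ satisfies*
$$\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)\le\frac\pi2\Big(1+\frac1\chi\Big)^2\mathsf{Err}_1(\mathcal R').$$

*(b) Fix $\kappa\ge1$. For all sufficiently small $\chi$, there are a finite domain and a randomizer $\mathcal R'$ with $\chi_{\rm lo}(\mathcal R')\ge\chi$ such that every $\kappa$-locally optimal $\mathcal R$ with $\chi_{\rm up}(\mathcal R)\ge\chi$ satisfies*
$$\mathsf{Err}_1(\mathcal R)\ge\chi^{-1}\big(\log(1/\chi)\big)^{-O_\kappa(1)}\,\mathsf{Err}_1(\mathcal R').$$

See Appendix A.8. By part (a), the constant $\pi/2$ found for PrivUnit in [1, Section 3.3] is the largest possible as $\chi\to\infty$.

### 3.2 Reduction to Likelihood-Ratio Constraints

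The next two lemmas give a sufficient and a necessary condition for shuffle privacy at finite $n$. They are proved in Appendices A.2 and A.3.

**Lemma 3.4.** *Let $\beta=\min_x\mathcal R_x$. Suppose that $\mathcal R_x=f_x\beta$ for every $x$, with $f_x\le M/(2\varepsilon)$ and $\int f_x^2d\beta\le M/36$. Then $\mathcal R$ is shuffle-private.*

**Lemma 3.5.** *Let $\mathcal R$ be shuffle-private, and let $h$ be unbiased with variance at most $V$. Let $\Delta$ be the diameter of $\mathcal X$, and put $\bar M=4000\varepsilon^2n$. There is a measure $\beta$, not necessarily a blanket, such that for every $x$:*

1. *$|\beta|\le\min\{2,8V/\Delta^2\}$ and $\int\|h-x\|^2d\beta\le18V$.*
2. *$\mathcal R_x=f_x\beta+\xi_x$, where $0\le f_x\le\bar M/\varepsilon$, $\int f_x^2d\beta\le\bar M$, and $\xi_x$ is a nonnegative measure of mass at most $1/n$.*
3. *If $\mathcal R$ is $\varepsilon_0$-LDP, then $\mathcal R_x\le e^{\varepsilon_0}\beta$.*

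## 4 Mechanisms

### 4.1 A Thinned Mechanism for the Shuffle Model

Our hard domains consist of a unit vector $e_0$ and a nonempty set $U$ of vectors of norm at most $1/s$.

> **Algorithm 1.** Let $p=72/s$. The messages are $\mathsf{far}$, $\mathsf{near}$ and the elements of $U$. Let $\beta$ put mass $p$ on each of $\mathsf{far}$ and $\mathsf{near}$, and mass $p/|U|$ on each element of $U$. Sample from
> $$\mathcal R_{e_0}=\beta+(1-3p)\,\delta_{\mathsf{far}},\qquad \mathcal R_u=\beta+p\,\delta_u+(1-4p)\,\delta_{\mathsf{near}}\quad(u\in U).$$

**Proposition 4.1.** *Let $c_0=2^{-15}$, $288\le s\le t$ and $|U|\le c_0sM$. Then Algorithm 1 is shuffle-private and has $\mathsf{Err}_1\lesssim1/s$.*

When $U$ is a scaled basis, the task is frequency estimation with one heavily weighted category. This task already separates Algorithm 1 from generic amplification.

**Proposition 4.2.** *Fix $K\ge1$, and suppose that $s=\min\{M,\varepsilon^{-4/5}\}$ is large enough in terms of $K$. Let $U=\{e_1/s,\dots,e_N/s\}$ with $N=2\lfloor c_0sM/2\rfloor$. If $e^{\varepsilon_0}\le KM$, then every $\varepsilon_0$-LDP randomizer with any analyzer, biased or not, has worst-case MSE $\gtrsim1/(Kn\sqrt s)$.*

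Algorithm 1 has MSE $O(1/(ns))$ on this domain. The ratio $\sqrt s$ reaches $\tilde\Omega(n^{1/7})$ when $\delta=n^{-2}$. The proofs are in Appendices A.4 and A.5.

### 4.2 Building Blocks for LDP Mechanisms

Both parts of Theorem 3.2 require good LDP mechanisms. We build them from three tools.

**Sign encoding.** Let $\mathcal N$ be the standard Gaussian law. For $\|u\|\le1$, let $\mathcal G_u$ have density $1+\|u\|\operatorname{sign}\langle u,\omega\rangle$ with respect to $\mathcal N$. This is a Gaussian form of the hemisphere mechanism [11]. We have $\mathcal G_u\le2\mathcal N$, and under $\mathcal G_u$,
$$\mathbb E\omega=\sqrt{2/\pi}\,u,\qquad \mathbb E\omega\omega^\top=I.$$

**Decoy encoding.** This is a signed relative of subset selection [12]. Let $P\le b\mu$ be probability measures, with $P$ supported on a set $A$ and $(k-1)\mu(A)\le1/2$. Form a list $(s_i,y_i)_{i\le k}$ as follows. One uniformly chosen position has sign $+1$ and value drawn from $P$. The other positions independently have uniform signs and values drawn from $\mu(\cdot\mid A^c)$. The *reference law* of the list is $(\mathrm{Unif}\{\pm1\}\otimes\mu)^{\otimes k}$.

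**Lemma 4.3.** *The law of the list is at most $4b/k$ times the reference law. For a vector-valued $\phi$, the sum $T=\sum_is_i\phi(y_i)$ satisfies*
$$\mathbb ET=\mathbb E_P\phi,\qquad \mathbb E\|T\|^2\le\mathbb E_P\|\phi\|^2+2k\,\mathbb E_\mu\|\phi\|^2.$$
*Under the reference law, $\mathbb E\|T\|^2=k\,\mathbb E_\mu\|\phi\|^2$.*

*Proof.* The list determines the chosen position. Its density is therefore at most $\frac1k\cdot2b\,(1-\mu(A))^{-(k-1)}\le4b/k$. The uniform signs cancel the means of the decoys and all cross terms. ∎

**Lemma 4.4 (Adding a blanket).** *Let $g$ be unbiased for a randomizer $Q$, and let $\nu$ be a finite measure with $Q_x\le\nu$ for all $x$. With $\theta=1/(e^{\varepsilon_0}-1)$,*
$$\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)\le(1+\theta|\nu|)\max_x\int\|g-x\|^2\,d(Q_x+\theta\nu).$$

*Proof.* Put $Z=1+\theta|\nu|$. The randomizer $(Q_x+\theta\nu)/Z$ has likelihood ratios at most $(1+\theta)/\theta=e^{\varepsilon_0}$. The estimator $Zg-\theta\int g\,d\nu$ is unbiased for it, and its variance at $x$ is at most $Z^2\,\mathbb E\|g-x\|^2$. ∎

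## 5 Discussion

**On the unbiasedness constraint.** As in [1], our tight results concern unbiased protocols. Proposition 4.2 shows that the failure of generic amplification does not depend on this restriction. We have not determined the worst-case exponent when both sides may be biased.

**On the hard domains.** The domain in Theorem 3.2(a) depends on the privacy parameters and on $\kappa$, and it has two very different distance scales. We claim no polynomial loss on the Euclidean ball. We have not optimized the constants or the powers of $\Lambda$, so the separation is asymptotic.

## 6 Conclusion

The factor $\pi/2$ of Takagi and Liew is the worst case over all domains in the high privacy limit. At constant $\varepsilon$, the loss is at most polylogarithmic. Between these regimes it rises to $\tilde\Theta(n^{1/6})$, and no improvement in privacy accounting can remove it. Whether the loss at constant $\varepsilon$ is bounded by an absolute constant remains open.

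## A Missing Proofs

### A.1 Lemma 2.1

Averaging $h$ over the messages gives one inequality.

Conversely, let $\mathcal A$ be unbiased with worst-case MSE $m$. After averaging over the shuffle and its own randomness, we may take it to be symmetric and deterministic. Draw the inputs $X_i$ i.i.d. from a prior of full support, and define
$$h(y)=n\,\mathbb E\mathcal A(y,Y_2,\dots,Y_n)-(n-1)\mathbb EX_1.$$
This $h$ is unbiased. The conditional expectations of $\mathcal A-\frac1n\sum_jX_j$ given $(X_i,Y_i)$ are $(h(Y_i)-X_i)/n$, and they are orthogonal. Bessel's inequality gives $\mathbb E\|h(Y_1)-X_1\|^2\le nm$.

The vectors in $\mathbb R^{\mathcal X}$ that dominate the pointwise variances of some unbiased estimator form a convex set. The minimax theorem therefore gives $\mathsf{Err}_1(\mathcal R)\le nm$. ∎

### A.2 Lemma 3.4

Consider datasets in which one input changes from $x$ to $x'$. Let $W$ equal $f_x(Y)-e^\varepsilon f_{x'}(Y)$ with probability $|\beta|$, where $Y\sim\beta/|\beta|$, and let $W=0$ otherwise. Lemma 5.3 of [4] bounds the hockey-stick divergence of order $e^\varepsilon$ by $\frac1n\mathbb E(\sum_{i\le n}W_i)_+$, where the $W_i$ are i.i.d. copies of $W$.

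We have $\mathbb EW\le-\varepsilon$ and $\mathbb EW^2\le(1+e^2)M/36\le M/4$. Put $a=2\varepsilon/M$, so that $aW\le1$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{aW}\le1-\varepsilon^2/M=1-\Lambda/n.$$
As $u_+\le e^{au}/a$, the divergence is at most $e^{-\Lambda}/(an)=\delta\varepsilon/(2\Lambda)\le\delta$. ∎

### A.3 Lemma 3.5

**Step 1: The tail of a likelihood ratio.** Fix inputs $a,x$. Let $w$ be the density of the part of $\mathcal R_x$ that is absolutely continuous with respect to $\mathcal R_a$. Compare the datasets $(a,\dots,a)$ and $(x,a,\dots,a)$. Privacy implies that the singular part of $\mathcal R_x$ has mass at most $\delta$.

Under the first dataset, the shuffled likelihood ratio is $\bar w=\frac1n\sum_iw_i$, where the $w_i=w(Y_i)$ are i.i.d. Hence
$$\mathbb E|\bar w-1|\le2(e^\varepsilon-1+\delta)\le6\varepsilon,\qquad \mathbb E\big[w_1(1-e^\varepsilon/\bar w)_+\big]=\mathbb E(\bar w-e^\varepsilon)_+\le\delta.$$
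The first bound gives $\mathbb E|\sum_{i\ge2}w_i-n|\le7\varepsilon n$. So $\sum_{i\ge2}w_i\ge n-14\varepsilon n$ with probability at least $1/2$.

Put $B=20\varepsilon n$. If also $w_1>B$, then $\bar w\ge1+6\varepsilon$ and $1-e^\varepsilon/\bar w\ge\varepsilon/2$. By independence, $\mathbb E[w\mathbf 1\{w>B\}]\le4\delta/\varepsilon$.

**Step 2: The truncated second moment.** Let $w_i'$ be independent copies of the $w_i$, and put $u_i=(w_i\wedge B-w_i'\wedge B)^2$. The differences $w_i-w_i'$ are symmetric, so Khintchine's inequality gives
$$\mathbb E\Big(\sum_iu_i\Big)^{1/2}\le\sqrt2\,\mathbb E\Big|\sum_i(w_i-w_i')\Big|\le B.$$
The sum $\sum_iu_i$ has mean $m=2n\operatorname{Var}(w\wedge B)$ and variance at most $B^2m$. If $m>8B^2$, then by Chebyshev's inequality the left side above is at least $\frac12\sqrt{m/2}>B$. Therefore $m\le8B^2$ and $\mathbb E(w\wedge B)^2\le1601\varepsilon^2n$.

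**Step 3: The measure $\beta$.** Take $a,b\in\mathcal X$ at distance $\Delta$. Let $H=\{y:\|h(y)-a\|\ge\Delta/2\}$, and set
$$\beta=\mathcal R_a|_H+\mathcal R_b|_{H^c}.$$
We have $\mathcal R_a(H)\le4V/\Delta^2$, and $\|h-x\|\le3\|h-a\|$ on $H$. The same bounds hold for $b$ on $H^c$. This proves claim 1, and claim 3 is immediate.

Let $f_x=w\mathbf 1\{w\le B\}$, with $w$ taken relative to $a$ on $H$ and relative to $b$ on $H^c$. Steps 1 and 2 give claim 2, since the discarded mass is at most $10\delta/\varepsilon\le1/n$. ∎

### A.4 Proposition 4.1

Here $\beta=\min_x\mathcal R_x$. For $x\in U$, the message $x$ has probability at most $2p$ and ratio $f_x\le2|U|$. In every other case $f_x\le1/p$. Thus $f_x\le sM/2\le M/(2\varepsilon)$ and
$$\int f_x^2d\beta\le1/p+4p|U|\le M/36.$$
Lemma 3.4 gives privacy.

Let $g(\mathsf{far})=e_0/(1-3p)$, $g(\mathsf{near})=0$ and $g(u)=u/p$. Then $g-\int g\,d\beta$ is unbiased, and its variance at $x$ is at most $\mathbb E\|g-x\|^2$. We always have $\|g\|\le4$, and $\|g-x\|\lesssim p$ with probability at least $1-3p$. So the variance is $O(p)$. ∎

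### A.5 Proposition 4.2

Let $\beta=\min\{\mathcal R_{e_0},\mathcal R_{e_1/s}\}$ and $\gamma=|\beta|$.

**Step 1: Large overlap.** Draw the inputs i.i.d. uniformly from $\{e_0,e_1/s\}$. Each user samples from $\beta/\gamma$ with probability $\gamma$, independently of the input. Even if the analyzer learns who these users are, their inputs remain independent and uniform. Hence the MSE is at least $\gamma/(4n)$, and we may assume $\gamma\le s^{-1/2}$.

**Step 2: Small overlap.** We use the standard hypercube argument for information constraints (cf. [13]). Write $\mathcal R_j=\mathcal R_{e_j/s}$, and let $\bar{\mathcal R}$ be their average. Since $\mathcal R_j\le e^{\varepsilon_0}\beta$, we have $\int\max_j\mathcal R_j\le S:=KM/\sqrt s$.

For $\omega\in\{\pm1\}^{N/2}$, let $P_\omega$ give probabilities $(1\pm\zeta\omega_i)/N$ to categories $2i-1$ and $2i$, where $\zeta^2=\min\{1/4,N^2/(32nS)\}$. The resulting message law is at least $\bar{\mathcal R}/2$. The chi-square divergences caused by the $N/2$ single flips of $\omega$ therefore sum to at most
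$$\frac{8\zeta^2}{N^2}\int\frac{\sum_j\mathcal R_j^2}{\bar{\mathcal R}}\le\frac{8\zeta^2S}N.$$
By Pinsker's inequality, the average total variation distance for $n$ messages is at most $1/2$. Assouad's lemma shows that every estimator of $P_\omega$ has worst-case squared error $\gtrsim\zeta^2/N$.

The empirical distribution has expected squared distance at most $1/n$ from $P_\omega$. Hence
$$ns^2\,\mathrm{MSE}+1\gtrsim\min\{n/N,\ N/S\}\gtrsim s^{3/2}/K,$$
where we used $n/N\ge1/(s\varepsilon^2)\ge s^{3/2}$. The claim follows for large $s$. ∎

### A.6 Theorem 3.2(a)

We choose large absolute constants $C_1,C_2,C_3$, in this order. Set
$$\rho=\lceil C_2\kappa^2\rceil,\qquad \rho_j=J\rho^j,\qquad \ell=\rho_J\Lambda^3,\qquad \Gamma=C_3\kappa^2\ell\,t^{2^{-J}}.$$
It suffices to prove a loss of at least a constant times $\sqrt t/\Gamma$. The loss is always at least $1$, so we may assume $\Gamma\le\sqrt t$.

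**Step 1: The domain.** For $0\le j\le J$, define
$$\eta=\frac1t,\quad N=\frac{c_0tM}{2\rho_J},\quad v_j=\max\Big\{\frac1{t\Gamma^2},\ \frac1{\sqrt t\,\Gamma^{2^j}}\Big\},\quad D_j=\Big\lceil\frac{v_j}{\eta^2}\Big\rceil,\quad q_j=\Big\lfloor\frac N{D_j}\Big\rfloor.$$
The sequence $v_j$ is nonincreasing, with $v_0=1/(\sqrt t\,\Gamma)$. Since $\Gamma^{2^J-2}\ge\sqrt t$, we have $v_J=v_0^2\ge\eta^2$. For large $C_3$ we also have $N\ge2t^{3/2}\ge D_j$. Consequently,
$$v_j\le\eta^2D_j\le2v_j,\qquad N/2\le q_jD_j\le N.$$

We use the following consequence of the restricted isometry property [14, Theorem 5.2]. There is an absolute $c>0$ such that, whenever $m\ge2D$ and $1\le k\le cD/\log m$, there exist $m$ unit vectors in $\mathbb R^D$ any $k$ of which satisfy $\sum\langle z,u\rangle^2\le2$ for every unit $z$. For a given $z$, fewer than $k$ of the $m$ squared inner products can then exceed $2/k$.

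For $1\le j\le J$, apply this with $D=D_j$ and $m=\rho_jD_j\le n$. We obtain unit vectors $u_{j,b}$ such that every unit $z$ satisfies
$$\langle z,u_{j,b}\rangle^2\lesssim\frac\Lambda{D_j}+\psi_b(z),\qquad \psi_b\ge0,\quad\sum_b\psi_b(z)\le1.\tag{1}$$
If $cD_j/\log m<1$, then (1) holds for arbitrary unit vectors.

Part $j$ of the domain consists of the vectors $\eta\,e_a\otimes u_{j,b}$ with $a\le q_j$ and $b\le\rho_jD_j$. Place the parts in mutually orthogonal spaces, and add a unit vector $e_0$ orthogonal to all of them.

There are at most $2\rho_JN=c_0tM$ short vectors. Since $tM\le n$, the dimension is at most $n$. Proposition 4.1 with $s=t$ gives $\mathsf{Err}^\star_{\rm DP}\lesssim1/t$.

**Step 2: An LDP competitor.** Let $v_J\le v<v_0$, and choose $j\ge1$ with $v_j\le v<v_{j-1}$. Put $S=\eta^2\rho_{j-1}N/v$, which is at least $1$. We claim that
$$\mathsf{Err}^\star_{\rm LDP}\big(\log(1+S/v)\big)\le C_1v.\tag{2}$$

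Define a randomizer $Q$ and an estimator $g$ as follows. Input $e_0$ sends $\mathsf{far}$, decoded as $e_0$. A short input sends $\mathsf{near}$, decoded as $0$, except in the following two cases.

*Parts $i\ge j$.* With probability $p_i=v_i/v$, input $\eta\,e_a\otimes u$ sends $(i,a,\omega)$, where $\omega\sim\mathcal G_u$. This is decoded as $\sqrt{\pi/2}\,\eta\,e_a\otimes\omega/p_i$, so $\mathbb E\|g\|^2\le\pi v$.

Dominate these messages by $2p_i\mathcal N$ for each pair $(i,a)$. The total mass is at most $2J\eta^2N/v\le2S$. Under $\mathcal N$, the mean of $\|g\|^2$ is at most $\pi v^2/v_i\le\pi$, because $v_i\ge v_0^2$.

*Parts $i<j$.* Index their points by a set of $N'=\lceil2\rho_{j-1}N\rceil$ labels. Let $\phi$ map each label to its point, or to $0$ if the label is unused. Put
$$k=\max\{1,\lfloor v^2/\eta^2\rfloor\}\le t\le N'/2,\qquad p=k\eta^2/v\le1.$$
With probability $p$, send the decoy encoding of the input's label, with $\mu$ uniform on the labels. Decode it as $T/p$.

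By Lemma 4.3, $\mathbb E\|g\|^2\le3v$. These messages are dominated by the reference law scaled by $4pN'/k\lesssim S$. Under the reference law, the mean of $\|g\|^2$ is at most $k\eta^2/p^2\le2$.

In both cases $g$ is unbiased. Adding unit masses at $\mathsf{far}$ and $\mathsf{near}$ gives a measure $\nu$ that dominates every $Q_x$, with $|\nu|\lesssim S$ and $\int\|g-x\|^2d\nu\lesssim S$. Lemma 4.4 with $\theta=v/S$ proves (2).

**Step 3: Guessing bounds.** Let $\mathcal R$ be shuffle-private and $\kappa$-locally optimal at level $\varepsilon_0$. Put $V=2\,\mathsf{Err}_1(\mathcal R)$, which is positive because $\mathcal R$ is LDP. Choose an unbiased $h$ with variance at most $V$, and take $\beta$ from Lemma 3.5. Since $\Delta\ge1$, we have $|\beta|\le8V$.

Suppose that a random input has a label $L$ that is uniform on $m\le n$ values. Let $P_1(y),\dots,P_m(y)\ge0$ have sum at most $1$. Then
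$$\mathbb EP_L(Y)\lesssim\min\Big\{\sqrt{\bar MV/m},\ \ e^{\varepsilon_0}V/m\Big\}.\tag{3}$$
The second bound follows from $\mathcal R_x\le e^{\varepsilon_0}\beta$.

For the first, Cauchy–Schwarz gives $\int P_lf_xd\beta\le(\bar M\int P_l\,d\beta)^{1/2}$. Averaging yields $\mathbb EP_L(Y)\le\sqrt{\bar M|\beta|/m}+1/n$. The last term is absorbed because $\bar M|\beta|\ge(\int f_xd\beta)^2\ge1/4$.

**Step 4: A variance inequality.** Fix $1\le j\le J$, and draw the input $\eta\,e_a\otimes u_{j,b}$ with $(a,b)$ uniform. Let $h_a$ be the component of $h$ in block $a$ of part $j$. Unbiasedness, Cauchy–Schwarz and (1) give
$$\eta^2=\big(\mathbb E\langle h,e_a\otimes u_{j,b}\rangle\big)^2\lesssim(V+\eta^2)\ \mathbb E\Big[\frac{\|h_a\|^2}{\|h\|^2}\Big(\frac\Lambda{D_j}+\psi_b\Big(\frac{h_a}{\|h_a\|}\Big)\Big)\Big],$$
where terms with $h_a=0$ are read as zero.

Apply (3) to the first term with label $a$, and to the second with label $(a,b)$. Using $q_jD_j\ge N/2$ and $\Lambda^2\bar M/N\lesssim\ell/t$, we obtain
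$$\eta^2\lesssim(V+\eta^2)\left(\sqrt{\frac{\ell V}{tD_j}}+\min\Big\{\sqrt{\frac{\ell V}t},\ \frac{e^{\varepsilon_0}V}{\rho_jN}\Big\}\right).\tag{4}$$

**Step 5: Conclusion.** Suppose that $V<v_0$, and set $v=V/(4C_1\kappa)$. The first entry of the minimum in (4) gives $V+\eta^2\gtrsim1/(t\ell^{1/3})$. Recall that $\eta^2\le v_J=1/(t\Gamma^2)$. For large $C_3$ it follows that $v\ge v_J$ and $V\ge\eta^2$.

Choose $j$ and $S$ as in Step 2. Local optimality gives $\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)\ge V/(2\kappa)=2C_1v$. Since $\mathsf{Err}^\star_{\rm LDP}$ is nonincreasing, (2) implies
$$e^{\varepsilon_0}<1+S/v\le2\eta^2\rho_{j-1}N/v^2.$$
Insert this into the second entry of the minimum in (4):
$$\eta^2\lesssim V^{3/2}\sqrt{\frac\ell{tD_j}}+\frac{C_1^2\kappa^2}{\rho}\,\eta^2.$$
For large $C_2$, the last term is absorbed by the left side. Hence $V^3\gtrsim\eta^4tD_j/\ell\ge v_j/(t\ell)$.

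Since $v_{j-1}>v\ge v_J$, the definition of the sequence gives $v_j\ge\sqrt t\,v_{j-1}^2>\sqrt t\,v^2$. Therefore
$$V\gtrsim\frac1{C_1^2\kappa^2\ell\sqrt t},$$
which contradicts $V<v_0$ for large $C_3$. We conclude that $\mathsf{Err}_1(\mathcal R)\ge v_0/2\gtrsim(\sqrt t/\Gamma)\,\mathsf{Err}^\star_{\rm DP}$. ∎

### A.7 Theorem 3.2(b)

An $\varepsilon_0$-LDP randomizer has $f_x\le M/36$ in Lemma 3.4. This gives the privacy claim, which is known up to constants from [6].

For the error bound, let $\mathcal R$ be shuffle-private, and let $h$ be unbiased with variance at most $V$, where $V>0$. Take $\beta,f_x,\xi_x$ from Lemma 3.5, and put
$$\Delta_+^2=\Delta^2+V,\qquad G=8\min\{\varepsilon^{-1/2},\ \Delta_+/\sqrt V\}.$$
Then $|\beta|\le10V/\Delta_+^2$, $G\ge8$ and $GV\le8\Delta_+^2$.

The construction sends a message with a large likelihood ratio $\lambda$ times more often, and hides it in a list of length $\lambda^2$. This divides its ratio by $\lambda$. To keep the variance small, the decoys must decode to points near the input.

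**Step 1: A net.** Let $B(x,r)=\{y:\|h(y)-x\|\le r\}$. By Chebyshev's inequality, $f_x\beta$ gives mass at least $1/2$ to $B(x,2\sqrt V)$. Cauchy–Schwarz then yields
$$\beta\big(B(x,2\sqrt V)\big)\ge1/(4\bar M).\tag{5}$$
In particular, $\Delta_+^2\le40\bar MV$ and $G\lesssim\sqrt{\Lambda t}$.

Let $Z\subset\mathcal X$ be a maximal set with pairwise distances greater than $4\sqrt V$. The corresponding sets in (5) are disjoint, so $|Z|\le4\bar M|\beta|$. Assign to each $x$ a point $z=z(x)\in Z$ within distance $4\sqrt V$. Then $\int\|h-z\|^2d\mathcal R_x\le17V$.

**Step 2: Sparse covers.** Let $r_l=2^l\sqrt V$, and let $L\ge1$ be the least index with $r_L\ge\Delta$. Then $L\lesssim\Lambda$ and $\Delta_+/2\le r_L\le2\Delta_+$. Put $B_l(z)=B(z,r_l)$ for $1\le l<L$, and $B_L(z)=\mathcal Y$.

At each level $l$, we partition $Z$ into clusters $F$. Each cluster has a center $c_F\in Z$ and a measure $\beta_F$, with normalization $\mu_F$. For every $z\in F$, the measure $\beta_F$ will agree with $\beta$ on $B_l(z)$, and
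$$|\beta_F|\ge\frac1{4\bar M},\qquad \|c_F-z\|^2+\mathbb E_{\mu_F}\|h-c_F\|^2\lesssim\Lambda^2r_l^2,\qquad \sum_F|\beta_F|\lesssim\frac V{\Delta_+^2}.\tag{6}$$

For $l<L$, we use region growing as in [15]. Write $B_l(S)=\bigcup_{z\in S}B_l(z)$. Choose an unassigned $c\in Z$ and set $S_0=\{c\}$. Let $S_{i+1}$ consist of the unassigned $z$ for which $B_l(z)$ meets $B_l(S_i)$. Stop at the first $i$ with
$$\beta(B_l(S_{i+1}))\le2\beta(B_l(S_i)).$$
Create the cluster $F=S_{i+1}$, with $c_F=c$ and $\beta_F=\beta|_{B_l(F)}$. Repeat on the unassigned points.

By (5), each search stops with $i\le\log_2(8\bar M)\lesssim\Lambda$. Each round increases the distance from $c$ by at most $2r_l$. The sets $B_l(S_i)$ at which different searches stop are disjoint, so $\sum_F|\beta_F|\le2|\beta|$. This proves (6) for $l<L$.

At level $L$, use one cluster with any center $c_F\in Z$. Let $\beta_F$ be $\beta$ plus a new atom of mass $V/\Delta_+^2$, on which we set $h=c_F$. Claim 1 of Lemma 3.5 gives (6).

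**Step 3: The main messages.** Fix $x$ and $z=z(x)$. Let $F_l$ be the cluster of $z$ at level $l$, with center $c_l$. Partition $\mathcal Y$ into sets $A_{il}$, where $i\ge0$ is the least index with $f_x(y)\le2^iG\bar M$, and $l$ is the least index with $y\in B_l(z)$. Define
$$p_{il}=\int_{A_{il}}f_xd\beta,\qquad k_i=4^i,\qquad \lambda_0=\tfrac14,\qquad \lambda_i=2^i\ \ (i\ge1).$$

An index $i\ge1$ occurs only if $\lambda_i\le2/(\varepsilon G)$, so there are $O(\Lambda^2)$ possible pairs $(i,l)$. The bound $\int f_x^2d\beta\le\bar M$ and (6) give
$$\sum_{i\ge1,\,l}\lambda_ip_{il}\le\frac2G\le\frac14,\qquad k_i\,\mu_{F_l}(A_{il})\le\frac{16}{G^2}\le\frac14\quad(i\ge1).$$
For $l\ge2$ we have $r_l\le2\|h-z\|$ on $A_{il}$. Hence $\sum_{i,l}p_{il}r_l^2\lesssim V$, and
$$\sum_{i,l}\lambda_ip_{il}r_l^2\lesssim V+\min\Big\{\frac V{\varepsilon G},\ \frac{\Delta_+^2}G\Big\}\lesssim GV.\tag{7}$$

With probability $\lambda_ip_{il}$, the new randomizer $Q$ sends the tag $(i,l,F_l)$ and a decoy encoding with
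$$P=f_x\beta|_{A_{il}}/p_{il},\qquad \mu=\mu_{F_l},\qquad k=k_i,\qquad \phi=h-c_l.$$
The message is decoded as $g=c_l+T/\lambda_i$. These probabilities sum to at most $1/2$.

By Lemma 4.3, these messages contribute
$$\int(h-z)f_xd\beta+e_x,\qquad e_x=\sum_{i,l}(\lambda_i-1)p_{il}(c_l-z),$$
to $\mathbb E(g-z)$. Since $k_i/\lambda_i^2\le16$, their contribution to $\mathbb E\|g-z\|^2$ is at most a constant times
$$\sum_{i,l}\Big(\Lambda^2\lambda_ip_{il}r_l^2+\int_{A_{il}}\|h-z\|^2f_xd\beta\Big)\lesssim\Lambda^2GV.$$

**Step 4: Removing the bias.** To obtain mean $x$, it remains to add the vectors $-e_x$ and $\int(h-z)d\xi_x$.

The first lies in the span of the vectors $c_l-z$, which has dimension at most $L$ and is determined by $z$. Since $|\lambda_i-1|\le3\lambda_i$, Cauchy–Schwarz with (6) and (7) gives $\|e_x\|^2\lesssim\Lambda^2GV$. The second lies in $\mathbb R^d$ and has squared norm at most $17V/n$.

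Send each of these vectors with probability $1/4$, under its own tag. For a vector $e$ with the uniform norm bound $b$ just stated, send $(z,\omega)$, where $\omega\sim\mathcal G_{e/b}$ in the stated space. Decode this as $z+4\sqrt{\pi/2}\,b\,\omega$. With all remaining probability, send $z$ and decode it as $z$.

Now $g$ is unbiased for $Q$. Since $d\le n$ and $L\lesssim\Lambda$,
$$\mathbb E\|g-x\|^2\le\mathbb E\|g-z\|^2\lesssim\Lambda^3GV.$$

**Step 5: Domination.** In Step 3 we have $P\le(2^iG\bar M|\beta_F|/p_{il})\,\mu_F$. By Lemma 4.3 and $\lambda_i2^i\le k_i$, the part of $Q_x$ with tag $(i,l,F)$ is at most $4G\bar M|\beta_F|$ times its reference law. This bound does not depend on $x$.

The messages of Step 4 are dominated by two copies of $\frac12\mathcal N$ and a unit atom for each $z\in Z$.

Let $\nu$ be the sum of all these dominating measures. Under each of them, after normalization, the mean of $\|g-x\|^2$ is $O(\Lambda^3\Delta_+^2)$ for every $x$. By (6) and the bound on $|Z|$,
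$$|\nu|\lesssim\Lambda^2G\bar MV/\Delta_+^2,\qquad \int\|g-x\|^2d\nu\lesssim\Lambda^5G\bar MV.$$

Apply Lemma 4.4 with $\theta=1/(M/36-1)\lesssim\Lambda/\bar M$. Then $\theta|\nu|\lesssim\Lambda^3$, and
$$\mathsf{Err}^\star_{\rm LDP}(\varepsilon_0)\lesssim\Lambda^9GV\lesssim\Lambda^{10}\sqrt t\,V.$$
Letting $V$ decrease to $\mathsf{Err}^\star_{\rm DP}$ completes the proof. ∎

### A.8 Theorem 3.3

**Part (a).** Put $E=e^{\varepsilon_0}$. Let $\gamma$ be the mass of the largest blanket of an $\varepsilon_0$-LDP randomizer. The ratio $\mathcal R_x/\mathcal R_\perp$ lies in $[\gamma,E\gamma]$ and has mean $1$ under $\mathcal R_\perp$. Its variance is thus at most $(E\gamma-1)(1-\gamma)$, and
$$\chi_{\rm lo}^{-2}\le E+1-E\gamma-1/\gamma\le(\sqrt E-1)^2=\chi^{-2}.$$

For the error bound, we combine the covariance argument of [16, 1] with a factorization mechanism [17]. Let $h$ be unbiased for $\mathcal R'$ with finite variance. Let $\Sigma$ be its covariance at a fixed input $a$, and put $c=\int h\,d\mathcal R'_\perp$. Cauchy–Schwarz in $L^2(\mathcal R'_a)$ gives
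$$\langle w,x-c\rangle\le\chi^{-1}\sqrt{w^\top\Sigma w}\qquad\text{for all }w\in\mathbb R^d,\ x\in\mathcal X.$$
Hence $x=c+\chi^{-1}\Sigma^{1/2}u_x$ for some $u_x$ with $\|u_x\|\le1$.

Let $s=(E-1)/(E+1)$. The randomizer $\omega\sim\mathcal G_{su_x}$ is $\varepsilon_0$-LDP. The estimator $c+\sqrt{\pi/2}\,\Sigma^{1/2}\omega/(s\chi)$ is unbiased for it, with variance at most $\frac\pi2(s\chi)^{-2}\operatorname{tr}\Sigma$. Finally, $\operatorname{tr}\Sigma$ is at most the variance of $h$, and
$$\frac1{s\chi}=\frac{E+1}{\sqrt E+1}\le\sqrt E=1+\frac1\chi.$$

**Part (b).** Use the construction of Appendix A.6 with $M=t=\chi^{-2}$, $\Lambda=\log t$ and $J=\lceil\log_2\log_2t\rceil$. Then $\Gamma=\Lambda^{O_\kappa(1)}\le\sqrt t$ for small $\chi$. There are at most $t^2$ points, so (1) still holds.

Let $\mathcal R'$ be Algorithm 1 with $s=t$. The calculation in Appendix A.4 gives $\mathsf{Err}_1(\mathcal R')\lesssim1/t$ and $\chi_{\rm lo}(\mathcal R')^{-2}\le\max_x\int f_x^2d\beta\le M$.

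Appendix A.6 uses the shuffle privacy of $\mathcal R$ only to obtain (3). If $\chi_{\rm up}(\mathcal R)\ge\chi$, the triangle inequality in $L^2(\mathcal R_a)$ gives $\int\mathcal R_x^2/\mathcal R_a\le1+4M$ for all $x,a$. The measure $\beta$ of Appendix A.3, Step 3, then satisfies $\mathcal R_x=f_x\beta$ with $\int f_x^2d\beta\le10M$. Thus (3) holds for all $m$, with $\bar M=10M$.

The remaining steps are unchanged, and give
$$\mathsf{Err}_1(\mathcal R)\ge\frac1{2\sqrt t\,\Gamma}\gtrsim\frac1{\chi\Gamma}\,\mathsf{Err}_1(\mathcal R').\qquad∎$$
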